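# Short Proofs of Woodroofe's Bounds for the Robbins-Monro Process

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

Let $G(\cdot\,;x)$, $x\in R$, be distribution functions which depend measurably on $x$ and have finite means $\mu(x)$. Fix $a>0$ and put $a_n=a/n$. A Robbins-Monro Process (RMP) starts from a square integrable $X_1$ and moves by the rule

$$X_{n+1}=X_n-a_nY_n,\qquad n\ge1, \tag{1.1}$$

where, given $X_1,\dots,X_n$, the observation $Y_n$ is drawn from $G(\cdot\,;X_n)$. Its purpose [8] is to locate a root of $\mu$, which we place at $0$.

The main theorem of Woodroofe [10], his Theorem 3.1, bounds the uniform distance between the distribution function of $\sqrt n X_{n+1}$ and a normal one. It requires $a\mu'(0)\ge1$, bounded conditional variances, a Lipschitz condition at the root on the conditional characteristic functions, and a positive variance and finite third moment at the root. Here we give a shorter proof under the same hypotheses. We also shorten the proofs of his two results for quasi-linear $\mu$: the rate $n^{-1/2}\log n$, which needs a quadratic bound on the nonlinear part of $\mu$, and the large deviation bound, which needs one-sided exponential moments. Recent work such as [5] and [6] treats Wasserstein distances under other assumptions, and we know of no proof of the main theorem besides that in [10].

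That proof estimates the products $\prod(1-\mu'(0)a_j)$ from both sides, solves a recursion for the characteristic function as a sum of products, and expands the logarithm of each product to third order. We need none of these steps. Instead, we damp the integral in Esseen's smoothing inequality by a Gaussian factor which reflects the variance still to come. *The summands in the theorem are then bounds for the one-step increments of this single integral.* All that we need to know about the step sizes is a monotonicity property and a telescoping sum.

We retain from [10] the use of Esseen's inequality and the conditioning on $X_k$. Comparing characteristic functions one factor at a time, without logarithms, is classical for independent sums ([4], Section XVI.5). Smoothing by the remaining variance comes from Lindeberg's method and was used for martingales in [2]. The smoothing inequality is the only result we quote.

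## Section 2. Preliminaries

Let $\beta>0$ satisfy $a\beta\ge1$, and let $m$ be the largest integer below $5a\beta/2$. Then $m>a\beta$, so that $0<1-\beta a_k<1$ for $k\ge m$. For a fixed $n\ge m$ write

$$\beta_{nk}=\prod_{j=k+1}^n(1-\beta a_j),\qquad w_k=\sqrt n\,a_k\beta_{nk},\qquad \tau_k^2=w_k^2+\dots+w_n^2,$$

with $\beta_{nn}=1$ and $\tau_{n+1}=0$. Our $\tau_k$ is the $\tau_{nk}$ of [10].

**Lemma 2.1.** *We have $0<w_m\le\dots\le w_n=a/\sqrt n$ and $w_n/\tau_m\le m/\sqrt n$.*

*Proof.* For $m<k\le n$ we have $w_{k-1}/w_k=(k-a\beta)/(k-1)\le1$. Since $\beta a_k\beta_{nk}=\beta_{nk}-\beta_{n,k-1}$, the Cauchy-Schwarz inequality gives

$$\tau_m\ge\sum_{k=m}^na_k\beta_{nk}=\frac{1-\beta_{n,m-1}}{\beta}\ge a_m=\frac am.\qquad\square$$

Esseen's inequality ([7], Chapter V; also [9], Theorem 3.3) states that for every random variable $S$ and all $\lambda,T>0$,

$$\sup_x|\Pr(S\le x)-\Phi(x/\lambda)|\le C_0\int_{-T}^{T}\big|Ee^{itS}-e^{-\lambda^2t^2/2}\big|\frac{dt}{|t|}+\frac{C_0}{\lambda T}. \tag{2.1}$$

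Here $\Phi$ is the standard normal distribution function and $C_0$ is an absolute constant.

## Section 3. Normal Approximation

Let $F(z;x)=G(z+\mu(x);x)$ be the distribution function of the centered observation at $x$. Denote its variance by $\sigma^2(x)$ and its characteristic function by $\varphi(t;x)$, and put $u=\log\varphi$. The hypotheses of [10] are

$$\mu(0)=0,\qquad \mu'(0)=\beta>0, \tag{3.1}$$

$$\sigma^2(x)\le c_1,\qquad x\in R, \tag{3.2}$$

$$|u(t;x)-u(t;0)|\le c_2t^2|x|,\qquad |t|\le h_1,\ x\in R, \tag{3.3}$$

$$c_3=\int|z|^3F(dz;0)<\infty. \tag{3.4}$$

In (3.3), $0<h_1\le1/\sqrt{c_1}$, which ensures that the logarithm is defined. Put

$$\sigma^2=\sigma^2(0),\quad \sigma_n=\sigma\tau_m,\quad v_k^2=EX_k^2,\quad g(x)=|\mu(x)-\beta x|,\quad \bar g_k=Eg(X_k),$$

and let $\Delta_n=\sup_x|\Pr(\sqrt nX_{n+1}\le x)-\Phi(x/\sigma_n)|$.

**Theorem 3.1** ([10], Theorem 3.1). *Suppose that an RMP satisfies (3.1)–(3.4), with $\sigma^2>0$ and $a\beta\ge1$. Then, for all $n\ge m$,*

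$$\Delta_n\le\frac{c(1+v_m)}{\sqrt n}+c\sum_{k=m}^n\left(\frac{w_k^2}{\tau_k^2}\,v_k+\frac{w_k}{\tau_k}\,\bar g_k\right), \tag{3.5}$$

*where $c$ depends only on $a,\beta,c_2,c_3,h_1$, and $\sigma^2$.*

Since $w_k=\sqrt n\,a_k\beta_{nk}$, this is Woodroofe's inequality, with the dependence of his constant on $v_m$ made explicit. We first show how it yields a rate. An RMP is called quasi-linear if, for some positive $\gamma_1$ and $\gamma_2$,

$$\mu(0)=0,\qquad\gamma_1\le\mu(x)/x\le\gamma_2,\quad x\ne0. \tag{3.6}$$

If (3.2) and (3.6) hold and $a\gamma_1>\frac12$, then there is a $K$ with

$$v_k^2\le K/k,\qquad k\ge1. \tag{3.7}$$

The argument goes back to Chung [3]. We have $v_{k+1}^2\le E(X_k-a_k\mu(X_k))^2+c_1a_k^2$, so every $v_k$ is finite. Fix $\lambda$ with $1<\lambda<2a\gamma_1$. For all $k$ from some $k_0>\lambda$ on, $v_{k+1}^2\le(1-\lambda/k)v_k^2+c_1a^2/k^2$. Take $K\ge c_1a^2/(\lambda-1)$ so large that (3.7) holds up to $k_0$. Induction then gives $v_{k+1}^2\le K/k-K/k^2\le K/(k+1)$.

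**Theorem 3.2** ([10], Theorem 3.2). *Assume the hypotheses of Theorem 3.1, condition (3.6) with $a\gamma_1>\frac12$, and $g(x)\le c_4x^2$ for all $x$. Then there is a constant $c'$ such that $\Delta_n\le c'(1+\log n)/\sqrt n$ for all $n\ge m$.*

*Proof.* Let $l=n+1-k$. The weights increase, so $\tau_k^2\ge lw_k^2$. By (3.7), the $k$th summand in (3.5) is at most a constant times

$$\frac1{l\sqrt k}+\frac1{k\sqrt l}\le\frac{2\sqrt n}{kl}\le\frac2{\sqrt n}\left(\frac1k+\frac1l\right).$$

Now sum over $k$. $\square$

*Proof of Theorem 3.1.* We may suppose that the right side of (3.5) is finite. Put

$$\psi(s)=\varphi(-s;0),\qquad\kappa=\sigma^2/3,\qquad h=\min(h_1,\sigma^2/c_3),\qquad T=h/w_n.$$

Since $\sigma^3\le c_3$, we have $\sigma h\le1$. For $|s|\le h$, Taylor's Theorem therefore places both $\psi(s)$ and $e^{-\sigma^2s^2/2}$ within $c_3|s|^3/6\le\sigma^2s^2/6$ of the positive number $1-\sigma^2s^2/2$. Hence

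$$|\psi(s)|\le e^{-\kappa s^2},\qquad|\psi(s)-e^{-\sigma^2s^2/2}|\le c_3|s|^3,\qquad|s|\le h. \tag{3.8}$$

For $m-1\le k\le n$, let $S_k=\sqrt n\,\beta_{nk}X_{k+1}$ and

$$D_k(t)=Ee^{itS_k}-e^{-\sigma^2(\tau_m^2-\tau_{k+1}^2)t^2/2},\qquad J_k=\int_{-T}^T|D_k(t)|\,e^{-\kappa\tau_{k+1}^2t^2}\frac{dt}{|t|}.$$

Thus $J_n$ is the integral in (2.1) for $S=\sqrt nX_{n+1}$ and $\lambda=\sigma_n$. We bound the increments of $J_k$.

Let $m\le k\le n$, $|t|\le T$, and $s=tw_k$, so that $|s|\le h$ by Lemma 2.1. By (1.1),

$$S_k=S_{k-1}-w_k(Y_k-\beta X_k),$$

and $S_{k-1}$ is a function of $X_k$. Given $X_k=x$, the mean of $e^{-is(Y_k-\beta X_k)}$ is $e^{-is(\mu(x)-\beta x)}\varphi(-s;x)$. This differs from $\psi(s)$ by at most $c_2s^2|x|+|s|g(x)$, by (3.3) and because $e^z$ is 1-Lipschitz on $\operatorname{Re}z\le0$. Consequently,

$$|Ee^{itS_k}-\psi(s)Ee^{itS_{k-1}}|\le c_2s^2v_k+|s|\bar g_k.$$

The Gaussian terms in $D_k-\psi(s)D_{k-1}$ add up to $(\psi(s)-e^{-\sigma^2s^2/2})\,e^{-\sigma^2(\tau_m^2-\tau_k^2)t^2/2}$. So (3.8) gives

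$$|D_k(t)|\le e^{-\kappa s^2}|D_{k-1}(t)|+c_2s^2v_k+|s|\bar g_k+c_3|s|^3e^{-\kappa(\tau_m^2-\tau_k^2)t^2}.$$

Multiply by $e^{-\kappa\tau_{k+1}^2t^2}=e^{\kappa s^2}e^{-\kappa\tau_k^2t^2}$ and integrate against $dt/|t|$. The first term on the right becomes exactly $J_{k-1}$. In the other three, use $e^{\kappa s^2}\le2$ and the fact that $\int_R|t|^{j-1}e^{-\kappa\tau^2t^2}dt$ is proportional to $\tau^{-j}$. With $C$ denoting constants which depend only on $c_2,c_3$, and $\sigma^2$, the result is

$$J_k\le J_{k-1}+C\left(\frac{w_k^2}{\tau_k^2}\,v_k+\frac{w_k}{\tau_k}\,\bar g_k+\frac{w_k^3}{\tau_m^3}\right). \tag{3.9}$$

At the initial index, $|D_{m-1}(t)|\le|t|\,E|S_{m-1}|\le|t|\,w_mv_m/a_m$.

Sum (3.9) over $k$ and apply (2.1). Besides the sum in (3.5), there remain the three terms

$$J_{m-1}\le\frac{Cv_m}{a_m}\,\frac{w_n}{\tau_m},\qquad\sum_{k=m}^n\frac{w_k^3}{\tau_m^3}\le\frac{w_n}{\tau_m},\qquad\frac1{\sigma_nT}=\frac1{\sigma h}\,\frac{w_n}{\tau_m}.$$

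Since $w_n/\tau_m\le m/\sqrt n$ by Lemma 2.1, the theorem is proved. $\square$

## Section 4. Large Deviations

The large deviation theorem of [10] can also be proved by bounding the increments of a transform with a Gaussian weight. We keep Woodroofe's plan of using a crude exponential bound to dispose of states far from the root. An induction then replaces his tail estimate, his integration by parts, and his iteration along the array $\beta_{nk}$. Induction on moment generating functions is a familiar device in stochastic approximation; see, for example, [1].

In all of this section we assume (3.1), (3.2), and (3.6) with $a\gamma_1\ge1$. Let $M(t;x)=\int e^{tz}F(dz;x)$ and $U=\log M$. The remaining hypotheses of [10] are that, for positive constants $b_i,\eta_i$, some integer $r\ge5a\gamma_2/2$, and all $x$,

$$M(t;x)\le b_1,\qquad0\le t\le2\eta_1, \tag{4.1}$$

$$Ee^{-tX_r}\le b_2,\qquad0\le t\le\eta_2, \tag{4.2}$$

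$$|U(t;x)-U(t;0)|\le b_3t^2|x|,\qquad0\le t\le\eta_3. \tag{4.3}$$

Put $\eta=\min(\eta_1/(2a),\eta_2/r)$ and $L_k(t)=Ee^{-ktX_{k+1}}$. Let $\rho(x)=a\mu(x)/x$, with $\rho(0)=a\beta$. Then $1\le\rho\le r$, and (1.1) gives

$$E(e^{-ktX_{k+1}}\mid X_k=x)=M(at;x)\,e^{-(k-\rho(x))tx}. \tag{4.4}$$

**Lemma 4.1.** *Under (4.1) and (4.2), there is a $B>0$ such that $M(at;x)\le e^{Bt^2}$ and $L_k(t)\le(k+b_2)e^{kBt^2}$ for $0\le t\le\eta$, $x\in R$, and $k\ge r-1$.*

*Proof.* For $0\le s\le\eta_1$ we have $e^{sz}\le1+sz+\frac12s^2z^2\max(1,e^{\eta_1z})$. Also $z^2\le2\eta_1^{-2}e^{\eta_1z}$ for $z\ge0$. Integration gives the first bound with $B=a^2(c_1/2+b_1/\eta_1^2)$.

For $k\ge r$, it follows that (4.4) is at most $e^{Bt^2}$ if $x\ge0$, and at most $e^{Bt^2}e^{-(k-1)tx}$ if $x<0$. Hence $L_k(t)\le e^{Bt^2}(1+L_{k-1}(t))$. The second bound follows by induction from $L_{r-1}(t)\le b_2$. $\square$

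The theorem compares the RMP with a linear process driven by independent errors. The exponent for that process is

$$q_0(t)=\lim_{n\to\infty}\frac1n\sum_{k=r}^nU(nta_k\beta_{nk};0)=\int_0^1U(aty^{a\beta-1};0)\,dy,\qquad0\le t\le\eta_1/a.$$

The limit holds by bounded convergence. Indeed, $0<na_k\beta_{nk}\le a$ by Lemma 2.1, and $\log\beta_{nk}=a\beta\log(k/n)+O(1/k)$. Since $U(s;0)=\frac12\sigma^2s^2+o(s^2)$ as $s\downarrow0$,

$$q_0(t)=\tfrac12\alpha t^2+o(t^2),\qquad\alpha=\frac{a^2\sigma^2}{2a\beta-1}. \tag{4.5}$$

Define

$$q(t)=\limsup_{n\to\infty}\frac1n\log L_n(t),\qquad p(\varepsilon)=\inf_{t\ge0}\,(q(t)-\varepsilon t),\qquad p_0(\varepsilon)=\min_{0\le t\le\eta_1/a}(q_0(t)-\varepsilon t).$$

**Theorem 4.1** ([10], Theorem 4.2). *Assume (3.1), (3.2), (3.6) with $a\gamma_1\ge1$, and (4.1)–(4.3). Then $q$ is finite on $[0,\eta]$, and $q(t)\le q_0(t)+o(t^2)$ as $t\downarrow0$. For every $\varepsilon>0$,*

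$$\limsup_{n\to\infty}\frac1n\log\Pr(X_{n+1}\le-\varepsilon)\le p(\varepsilon). \tag{4.6}$$

*If $\sigma^2>0$, then $p(\varepsilon)\le-\varepsilon^2/(2\alpha)+o(\varepsilon^2)$ and $p_0(\varepsilon)=-\varepsilon^2/(2\alpha)+o(\varepsilon^2)$ as $\varepsilon\downarrow0$.*

*Proof.* Lemma 4.1 gives $q(t)\le Bt^2$ on $[0,\eta]$, while Jensen's inequality and (3.7) give $q\ge0$. Markov's inequality gives (4.6).

Fix $A>\alpha$, and fix $d$ with $a^2\sigma^2<d<(2a\beta-1)A$. Let $\theta\in[1,r]$ be the infimum of $\rho$ on $[-\delta,0]$. By (3.1) and (4.3), we can take $\delta>0$ so small that

$$d<(2\theta-1)A\qquad\text{and}\qquad M(at;x)\le e^{dt^2/2}\quad\text{for }-\delta\le x\le0,\ 0\le t\le\delta.$$

Let $s=\min(\eta,\delta,\delta/(2B))$, $0\le t\le s/2$, and $k\ge r$. If $x<-\delta$, then $-tx\le-sx-Bs^2$. So for every $x$, (4.4) is at most

$$e^{dt^2/2}e^{-(k-\theta)tx}+e^{Bs^2}+e^{Bs^2}e^{-(k-1)(sx+Bs^2)},$$

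the three terms covering $-\delta\le x\le0$, $x>0$, and $x<-\delta$ respectively. Take expectations and apply Lemma 4.1 to the last term. This yields

$$L_k(t)\le e^{dt^2/2}L_{k-1}(t')+e^{Bs^2}(k+b_2),\qquad t'=\frac{k-\theta}{k-1}\,t\in[0,t].$$

For all large $k$, independently of $t$,

$$kAt^2-(k-1)At'^2=\left(2\theta-1-\frac{(\theta-1)^2}{k-1}\right)At^2\ge dt^2.$$

The finite numbers $N_k=\sup_{0\le t\le s/2}e^{-kAt^2/2}L_k(t)$ therefore satisfy

$$N_k\le N_{k-1}+e^{Bs^2}(k+b_2)$$

for all large $k$. Thus $N_n=O(n^2)$, and $q(t)\le At^2/2$ on $[0,s/2]$. As $A>\alpha$ was arbitrary, (4.5) gives $q(t)\le q_0(t)+o(t^2)$.

Finally, let $\sigma^2>0$. The choice $t=\varepsilon/\alpha$ gives the bound for $p$. For small $\varepsilon$, the convex function $q_0(t)-\varepsilon t$ vanishes at $0$ and is positive at $3\varepsilon/\alpha$. Its minimum is therefore attained between these points, and (4.5) gives the expansion of $p_0$. $\square$

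## References

1. Bajovic, D., Jakovetic, D., Kar, S.: Large deviations rates for stochastic gradient descent with strongly convex functions. arXiv:2211.00969 (2022).
2. Bolthausen, E.: Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10**, 672-688 (1982).
3. Chung, K. L.: On a stochastic approximation method. *Ann. Math. Statist.* **25**, 463-483 (1954).
4. Feller, W.: *An introduction to probability theory and its applications*, Vol. II, 2nd ed. Wiley 1971.
5. Haque, S. U., Wang, Z., Zhang, Z., Maguluri, S. T.: How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906 (2026).
6. Kong, S. T., Srikant, R.: Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445 (2026).
7. Petrov, V. V.: *Sums of independent random variables.* Springer 1975.
8. Robbins, H., Monro, S.: A stochastic approximation method. *Ann. Math. Statist.* **22**, 400-407 (1951).
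9. Vershynin, R.: Two friendly proofs of the Berry-Esseen theorem. arXiv:2602.06234 (2026).
10. Woodroofe, M.: Normal approximation and large deviations for the Robbins-Monro process. *Z. Wahrscheinlichkeitstheorie verw. Geb.* **21**, 329-338 (1972).
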